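\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Xr}{X_{\mathrm{rep}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{Singular values and skeletons of random point sets in the proxy surface method for 3D Laplace problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proxy surface method compresses the interaction of a finite point set with its far field by selecting a skeleton. We ask how many points it selects, and which ones. Consider two point sets separated by a sphere about the origin, with arbitrary radii and independent uniform directions. We show that the singular values of their 3D Laplace kernel matrix follow an explicit product of the ordered radii, up to quantified errors in index and size. For $n$ uniform random points in a ball and precision $e^{-\tau\sqrt n}$, this gives the leading term of the skeleton size in closed form. Below an explicit threshold for $\tau$, the skeleton consists of the outermost points, with $o(n)$ exceptions.
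\end{abstract}
\end{frontmatter}

\section{Introduction}

Hierarchical matrix algorithms for the Laplace kernel $K(x,y)=1/|x-y|$ compress blocks $K(X_0,Y_0)$ in which $Y_0$ lies in the far field of $X_0$. The proxy surface method \cite{MR,HG} replaces $Y_0$ by a set $Y_p$ on a surface around $X_0$ and computes an interpolative decomposition (ID) of $K(X_0,Y_p)$. The ID keeps a skeleton $\Xr\subset X_0$, whose size governs the cost of the later steps. Xing and Chow \cite{XC} bounded the error of this method in 3D. Their rule for choosing $Y_p$ uses the estimate $|\Xr|\leqslant\min(|X_0|,|Y_p|)$. They point out that it is loose: in their experiment with 2000 random points in a ball and 1862 proxy points, the skeleton has 298 points.

The standard sharper estimate is the length of a multipole expansion \cite{GR}. If $X_0$ lies within radius $r_1$ and the far field starts at radius $r_2$, this length is about $\log^2(1/\varepsilon)/\log^2(r_2/r_1)$ at precision $\varepsilon$. Recent rank bounds for particles in boxes \cite{KGA}, including random particles \cite{SA}, are also upper bounds obtained by counting points and expansion terms. They do not determine the rank when the two counts are comparable, as they are in the experiment above. Likewise, points near the boundary are regarded as good skeleton candidates on heuristic grounds \cite{Xu}, but we know of no theorem that locates the skeleton of a random 3D point set.

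In this paper we determine both the rank and the skeleton. Number the points so that
\begin{equation}\label{eq:order}
0<|x_n|\leqslant\dots\leqslant|x_1|<|y_1|\leqslant\dots\leqslant|y_m|,
\end{equation}
and define
\begin{equation}\label{eq:s}
s_k=\frac1{|y_k|}\prod_{q\geqslant1,\ q^2<k}\frac{|x_{k-q^2}|}{|y_{k-q^2}|}.
\end{equation}
Theorem~\ref{thm:main} shows that, when the directions of the points are independent and uniform, $s_k$ describes the $k$th singular value of $K(X_0,Y_0)$ with high probability. For a fixed separation ratio and $k\gg\log^2(n+m)$, the errors are an index shift $o(k)$ and a factor $e^{o(\sqrt k)}$. The theorem also covers the proxy sets of \cite{XC}. Theorem~\ref{thm:skel} applies it to uniform points in a ball when $\log(1/\varepsilon)$ is proportional to $\sqrt n$. It gives the size and location of $\Xr$, and the amount by which $|\Xr|$ exceeds the numerical rank for uniform targets in a shell.

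The model for \eqref{eq:s} is the planar kernel $1/(x-y)$, for which Cauchy's determinant suggests the same product with $q$ in place of $q^2$. Planar problems on discrete sets can be treated by potential theory and rational approximation \cite{Rak,BT}, but there is no such determinant formula in 3D. In the flat limit, where a fixed point set is shrunk, kernel spectra are described by Vandermonde determinants \cite{BU}; here the geometry is fixed and the point set grows. Predicting singular values from an optimal assignment is the idea of max-plus singular values \cite{Hook}, and the diagonal scaling used below is a Hungarian scaling \cite{ON}. The difficulty is to exclude cancellation, since the matrix entries are strongly dependent. We do this by applying Mahler's argument \cite{Mah} on great circles, which reduces a determinant of real solid harmonics to Vandermonde determinants in one complex variable.

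\section{Background}

Write $\sigma_1(M)\geqslant\sigma_2(M)\geqslant\cdots$ for the singular values of a matrix $M$. We set $\sigma_j=0$ when $j$ exceeds a dimension of $M$ and $\sigma_j=\infty$ when $j\leqslant0$. All unlabelled norms are 2-norms, and arithmetic is exact.

A rank-$k$ ID of a matrix $M$ with $n$ rows is an approximation $UM_J$, where $M_J$ consists of $k$ rows of $M$. Strong rank-revealing QR (sRRQR) \cite{GE} with a fixed parameter $C_{\rm qr}\geqslant1$ produces an ID with
\begin{equation}\label{eq:qr}
\|M-UM_J\|\leqslant\varrho\,\sigma_{k+1}(M),\qquad
\sigma_j(M_J)\geqslant\sigma_j(M)/\varrho\quad(j\leqslant k),
\end{equation}
where $\varrho=(1+C_{\rm qr}^2k(n-k))^{1/2}$.

As in \cite{XC}, let $X_0\subset B(0,r_1)$ and let $Y_p$ lie on $\Gamma=\partial B(0,r_2)$, with $r_2>r_1$. The set $Y_p$ is a \emph{$2c$-design}: averaging over $Y_p$ equals averaging over $\Gamma$ for polynomials of degree at most $2c$. Such sets exist with $O(c^2)$ points \cite{BRV}. The method applies sRRQR to $K(X_0,Y_p)$ with the smallest $k$ for which every row of the error has norm at most $\varepsilon\sqrt{|Y_p|}$. The selected rows define $\Xr$.

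Let $P_l$ be the Legendre polynomial. Let $\Phi_l$ be a row vector of $2l+1$ real homogeneous harmonic polynomials of degree $l$, orthogonal on the unit sphere and normalized so that $\Phi_l(\theta)\Phi_l(\omega)^T=P_l(\theta\cdot\omega)$ for unit vectors $\theta,\omega$. Then $\|\Phi_l(\theta)\|=1$, and each entry of $\Phi_l$ has mean square $1/(2l+1)$ on the sphere. With
\[
a_i=|x_i|,\qquad b_j=1/|y_j|,\qquad\theta_i=x_i/|x_i|,\qquad\omega_j=y_j/|y_j|,
\]
the multipole expansion reads
\begin{equation}\label{eq:multipole}
K(x_i,y_j)=b_j\sum_{l\geqslant0}(a_ib_j)^l\,\Phi_l(\theta_i)\Phi_l(\omega_j)^T.
\end{equation}

We consider two questions: (a) how the singular values of $K(X_0,Y_0)$ and $K(X_0,Y_p)$ depend on the radii of the points, and (b) what this implies for the size and location of $\Xr$.

\section{Main result}

Fix a degree $L\geqslant1$ and put
\[
N=(L+1)^2,\qquad \ell(i)=\lfloor\sqrt{N-i}\rfloor\quad(1\leqslant i\leqslant N).
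\]
The function $\ell$ is nonincreasing and takes each value $l\leqslant L$ exactly $2l+1$ times. It assigns the highest degrees to the outermost sources. The first proposition shows that the contribution of this assignment to a determinant is not cancelled by the other terms, whatever their weights.

\begin{proposition}\label{prop:det}
Let $\theta_1,\dots,\theta_N$ be independent and uniform on the unit sphere. Let $w_{il}$ be fixed real numbers with $w_{i,\ell(i)}=1$, and let $M$ be the $N\times N$ matrix with rows
\[
\big(w_{i0}\Phi_0(\theta_i),\ \dots,\ w_{iL}\Phi_L(\theta_i)\big).
\]
Then $\E|\det M|^{-1/N}\leqslant CN$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
Put $t=1/N$, so that $2Lt\leqslant1/2$. We begin with an inequality on the circle. Let $\varphi$ be uniform on $[0,2\pi)$ and $0\leqslant u\leqslant1/2$. For $|z|\leqslant1$, Parseval's identity gives
\[
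\E|e^{\ii\varphi}-z|^{-u}=\sum_{j\geqslant0}\binom{-u/2}{j}^2|z|^{2j}\leqslant1+Cu^2,
\]
because $|\binom{-u/2}{j}|\leqslant Cuj^{-3/4}$ for $j\geqslant1$. The same bound follows for $|z|>1$ from $|e^{\ii\varphi}-z|\geqslant|e^{-\ii\varphi}-1/z|$.

Let $f$ be a trigonometric polynomial of degree at most $l\leqslant L$ whose coefficient $f_l$ of $e^{\ii l\varphi}$ is nonzero. Then $|f|=|f_l|\prod_{j=1}^{2l}|e^{\ii\varphi}-z_j|$ for some $z_j\in\mathbb C$. H\"older's inequality with $u=2lt$ gives
\begin{equation}\label{eq:mahler}
\E|f(\varphi)|^{-t}\leqslant e^{4CL^2t^2}|f_l|^{-t}.
\end{equation}
This is also true when $f_l=0$, since the right side is then infinite.

Next, generate the directions as $\theta_i=e_i\cos\varphi_i+e_i'\sin\varphi_i$. Here $(e_i,e_i')$ is a uniformly distributed orthonormal pair, $\varphi_i$ is a uniform angle, and all of these are independent. With $\zeta_i=e_i-\ii e_i'$ we have
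\[
\theta_i=(e^{\ii\varphi_i}\zeta_i+e^{-\ii\varphi_i}\bar\zeta_i)/2 .
\]
Hence $\Phi_l(\theta_i)$ is a trigonometric polynomial in $\varphi_i$ of degree at most $l$, and its coefficient of $e^{\ii l\varphi_i}$ is $\Phi_l(\zeta_i/2)$.

Define $M^{(i)}$ by replacing each row $j\leqslant i$ of $M$ by the row that equals $\Phi_{\ell(j)}(\zeta_j/2)$ in column block $\ell(j)$ and is zero elsewhere. Thus $M^{(0)}=M$. For every $l>\ell(i)$, the matrix $M^{(i-1)}$ has $2l+1$ rows supported in block $l$. It is therefore block triangular, and its determinant does not depend on the entries of row $i$ in blocks $l>\ell(i)$. It follows that $\det M^{(i-1)}$ has degree at most $\ell(i)$ in $\varphi_i$. Since $w_{i,\ell(i)}=1$, its coefficient of $e^{\ii\ell(i)\varphi_i}$ is $\det M^{(i)}$. Applying \eqref{eq:mahler} for $i=1,\dots,N$, we obtain
\begin{equation}\label{eq:reduce}
\E|\det M|^{-t}\leqslant e^{4C}\prod_{l=0}^L\E|\det V_l|^{-t},
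\end{equation}
where $V_l$ is the square matrix with the $2l+1$ independent rows $\Phi_l(\zeta_i/2)$, $\ell(i)=l$. We have $|\det V_0|=1$.

Now fix $l\geqslant1$ and number the rows of $V_l$ from $1$ to $2l+1$. The double covering $SU(2)\to SO(3)$ allows us to write
\[
\zeta_i=\big(\psi_i^2-\chi_i^2,\ \ii(\psi_i^2+\chi_i^2),\ -2\psi_i\chi_i\big),
\]
with $(\psi_i,\chi_i)$ independent and uniform on the unit sphere of $\mathbb C^2$. Then $\zeta_i\cdot\zeta_i=0$ and $\zeta_i\cdot\bar\zeta_j=2(\psi_i\bar\psi_j+\chi_i\bar\chi_j)^2$.

The addition theorem expresses $\Phi_l(x)\Phi_l(y)^T$ as $2^{-l}\binom{2l}{l}(x\cdot y)^l$ plus a polynomial multiple of $(x\cdot x)(y\cdot y)$. This polynomial identity holds for complex vectors too, so
\[
(V_lV_l^*)_{ij}=\kappa_l(\psi_i\bar\psi_j+\chi_i\bar\chi_j)^{2l},
\qquad \kappa_l=4^{-l}\binom{2l}{l}\geqslant\frac1{2l+1}.
\]
The binomial theorem and the Vandermonde formula yield
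\begin{equation}\label{eq:vdm}
|\det V_l|=\gamma_l\prod_{i<j}|\psi_i\chi_j-\psi_j\chi_i|,
\qquad \gamma_l^2=\kappa_l^{2l+1}\prod_{r=0}^{2l}\binom{2l}{r}.
\end{equation}
Let $\mathsf h(x)=-x\log x-(1-x)\log(1-x)$. We have $\binom{2l}{r}\geqslant e^{2l\mathsf h(r/2l)}/(2l+1)$. Since $\mathsf h$ is unimodal, at most $1$, and has integral $1/2$, we also have $\sum_r\mathsf h(r/2l)\geqslant l-1$. Therefore
\begin{equation}\label{eq:gamma}
\log\gamma_l\geqslant l(l-1)-(2l+1)\log(2l+1).
\end{equation}

For a fixed unit vector $(\psi_i,\chi_i)$, the variable $|\psi_i\chi_j-\psi_j\chi_i|^2$ is uniform on $[0,1]$. For $0\leqslant u\leqslant1/2$ it follows that
\[
\E|\psi_i\chi_j-\psi_j\chi_i|^{-u}=(1-u/2)^{-1}\leqslant e^{u/2+u^2}.
\]
Integrate over $(\psi_j,\chi_j)$ in decreasing order of $j$, each time using H\"older's inequality with $u=(j-1)t$. This gives
\[
\E\prod_{i<j}|\psi_i\chi_j-\psi_j\chi_i|^{-t}\leqslant
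\exp\big\{\tfrac12tl(2l+1)+4L^2t^2(2l+1)\big\}.
\]
When this is combined with \eqref{eq:vdm} and \eqref{eq:gamma}, the terms $tl^2$ cancel, and
\[
\E|\det V_l|^{-t}\leqslant\exp\big\{(2l+1)\big(t+t\log N+4L^2t^2\big)\big\}.
\]
Since $\sum_l(2l+1)=N$, the product in \eqref{eq:reduce} is at most $e^5N$.
\end{proof}

We now scale the kernel matrix so that Proposition~\ref{prop:det} applies. Assume \eqref{eq:order} and $N\leqslant\min(n,m)$, and write
\[
\mathbf K=K(X_0,Y_0),\qquad\nu=n+m,\qquad g=\min\big(1,\log(|y_1|/|x_1|)\big).
\]
Define $\xi_l=\prod_{q=1}^l a_{N-q^2}$ for $0\leqslant l\leqslant L$ and $\xi_l=\xi_La_1^{l-L}$ for $l>L$. Put
\[
d_i=\max_{l\geqslant0}a_i^l/\xi_l,\qquad w_{il}=a_i^l/(d_i\xi_l)\in(0,1].
\]
For $1\leqslant l\leqslant L$, the ratio $w_{il}/w_{i,l-1}=a_i/a_{N-l^2}$ is at least $1$ if $l^2\leqslant N-i$ and at most $1$ otherwise. For $l>L$ the ratio is at most $1$. Hence
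\[
w_{i,\ell(i)}=1,\quad d_i\geqslant1\quad(i\leqslant N),\qquad\qquad d_i=1\quad(i>N).
\]
Define $\xi'_l,d'_j,w'_{jl}$ in the same way from the $b_j$, and let $\delta_l=\xi_l\xi'_l$. Then $\delta_{l+1}\leqslant e^{-g}\delta_l$ and $b_N\delta_L=s_N$. By \eqref{eq:multipole},
\begin{equation}\label{eq:scale}
\mathbf K=b_ND_x\widetilde{\mathbf K}D_y,\qquad
\widetilde{\mathbf K}_{ij}=\sum_{l\geqslant0}\delta_lw_{il}w'_{jl}P_l(\theta_i\cdot\omega_j),
\end{equation}
with $D_x=\operatorname{diag}(d_i)$ and $D_y=\operatorname{diag}(d'_jb_j/b_N)$. The first $N$ diagonal entries of $D_x$ and $D_y$ are at least $1$, and the others are at most $1$.

The $l$th term of $\widetilde{\mathbf K}$ has rank at most $2l+1$. Since $|P_l|\leqslant1$, the sum of the terms with index at least $l$ has norm at most
\begin{equation}\label{eq:tail}
\sqrt{nm}\,\delta_l/(1-e^{-g})\leqslant\nu\delta_l/g.
\end{equation}
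This already gives a bound that requires no randomness.

\begin{proposition}\label{prop:vol}
For any points satisfying \eqref{eq:order} and any $N=(L+1)^2\leqslant\min(n,m)$,
\[
\prod_{k=1}^N\sigma_k(\mathbf K)\leqslant\Big(\frac{\nu^2}{g}\Big)^N\prod_{k=1}^Ns_k,
\qquad\text{and}\qquad
\prod_{k=1}^Ns_k=\prod_{i=1}^Nb_i(a_ib_i)^{\ell(i)}.
\]
\end{proposition}

\begin{proof}
The identity holds because exactly $\ell(i)$ integers $q\geqslant1$ satisfy $i+q^2\leqslant N$.

Suppose first that $n=m=N$. By \eqref{eq:tail}, $\sigma_{l^2+1}(\widetilde{\mathbf K})\leqslant2N\delta_l/g$, so
\[
|\det\widetilde{\mathbf K}|\leqslant(2N/g)^N\prod_{l=0}^L\delta_l^{2l+1}.
\]
Since $d_id'_i=(a_ib_i)^{\ell(i)}/\delta_{\ell(i)}$, formula \eqref{eq:scale} gives $|\det\mathbf K|\leqslant(2N/g)^N\prod_ks_k$.

For general $n$ and $m$, the same bound holds for every $N\times N$ minor, because passing to subsets can only decrease the ordered $a_i$ and $b_j$ and increase $g$. The product of the $N$ largest singular values is the norm of the matrix of these minors. That norm is at most $\nu^N$ times the largest minor in absolute value, and $2N\leqslant\nu$.
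\end{proof}

For random directions, Proposition~\ref{prop:det} and the scaling \eqref{eq:scale} give upper and lower bounds for the individual singular values.

\begin{theorem}[Singular values of the kernel matrix]\label{thm:main}
Fix radii satisfying \eqref{eq:order}, and let the directions of the points of $X_0$ be independent and uniform. Assume that either
\begin{itemize}
\item[(i)] the directions of the points of $Y_0$ are also independent and uniform, or
\item[(ii)] $Y_0$ is a $2c$-design on a sphere centered at the origin.
\end{itemize}
For every $\lambda>0$ there is a constant $C$, depending only on $\lambda$, such that the following holds with probability at least $1-\nu^{-\lambda}$. For every $N=(L+1)^2\leqslant\min(n,m)$ with $Lg\geqslant\log\nu$, and with $L\leqslant c$ in case (ii),
\begin{equation}\label{eq:main}
\sigma_{N+h}(\mathbf K)\leqslant s_N,\qquad
\sigma_{N-h}(\mathbf K)\geqslant s_N\,e^{-3\sqrt{Lg\log\nu}},
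\end{equation}
where $h=\big\lceil CN\sqrt{\log\nu/(Lg)}\,\big\rceil$.
\end{theorem}

\begin{proof}
Let $A$ and $B$ be the matrices with $N$ columns whose rows are
\[
\big(w_{il}\Phi_l(\theta_i)\big)_{l\leqslant L}\quad(i\leqslant n)
\qquad\text{and}\qquad
\big(w'_{jl}\Phi_l(\omega_j)\big)_{l\leqslant L}\quad(j\leqslant m).
\]
Their norms are at most $\nu$. Let $A_1$ and $B_1$ consist of their first $N$ rows. We claim that, for a suitable $C_0=C_0(\lambda)$ and with the stated probability,
\begin{equation}\label{eq:good}
|\det A_1|\geqslant\nu^{-C_0N},\qquad|\det B_1|\geqslant\nu^{-C_0N}
\end{equation}
for every admissible $L$. For random directions this follows from Proposition~\ref{prop:det}, Markov's inequality and a union bound over $L$.

In case (ii), all $w'_{jl}$ equal $1$. The columns of $B$ are then orthogonal, with squared norms $m/(2l+1)\geqslant m/N$. By the Cauchy--Binet formula, some $N$ rows of $B$ have squared determinant at least $N^{-N}$. The radii in $Y_0$ are equal, so for the given $L$ we may number these points first. This proves \eqref{eq:good}. The rest of the proof is deterministic.

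Set
\[
\eta=\sqrt{\log\nu/(Lg)}\leqslant1,\qquad T=e^{\eta Lg}=\nu^{1/\eta}\geqslant\nu\geqslant8.
\]
If $A_1$ has $j$ singular values below $1/T$, then $\nu^{-C_0N}\leqslant\nu^NT^{-j}$. Thus $j\leqslant(C_0+1)\eta N$, and the same holds for $B_1$. There are therefore subspaces $\mathcal A,\mathcal B\subset\mathbb R^N$, each of codimension at most $(C_0+1)\eta N$, such that
\begin{equation}\label{eq:sub}
\|A_1z\|\geqslant\|z\|/T\quad(z\in\mathcal A),\qquad
\|B_1^Tv\|\geqslant\|v\|/T\quad(v\in\mathcal B).
\end{equation}

Let $\Delta=\lceil7\eta L\rceil$. Since $1\leqslant\eta L\leqslant L$, we have $\Delta\leqslant8\eta L\leqslant 8L$. Split the series \eqref{eq:scale} into the terms with $l\leqslant L$, those with $L<l\leqslant L+\Delta$, and the rest:
\[
\widetilde{\mathbf K}=ADB^T+H+E.
\]
Here $D$ is diagonal with entries at least $\delta_L$. Using \eqref{eq:tail} and $1/g\leqslant\nu$, we get
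\[
\operatorname{rank}H\leqslant\Delta(2L+2+\Delta)\leqslant80\eta N,
\qquad\|E\|\leqslant\nu^2e^{-g\Delta}\delta_L\leqslant T^{-5}\delta_L.
\]
Choose $C$ so that $h\geqslant(2C_0+82)\eta N+1$.

\emph{Lower bound.} Let the subscript $11$ denote the leading $N\times N$ block. Consider the vectors $v\in\mathcal B$ with $DB_1^Tv\in\mathcal A$ and $H_{11}v=0$. They form a subspace of codimension less than $h$, on which \eqref{eq:sub} gives
\[
\|\widetilde{\mathbf K}_{11}v\|\geqslant(T^{-2}-T^{-5})\delta_L\|v\|\geqslant T^{-3}\delta_L\|v\|.
\]
The leading blocks of $D_x$ and $D_y$ have diagonal entries at least $1$. Hence, when $h<N$,
\[
\sigma_{N-h}(\mathbf K)\geqslant b_N\sigma_{N-h}(\widetilde{\mathbf K}_{11})\geqslant T^{-3}s_N .
\]
When $h\geqslant N$ there is nothing to prove.

\emph{Upper bound.} For $f\in\mathbb R^m$, write $v=D_yf=(v_1,v_2)$ with $v_1\in\mathbb R^N$, and put $z=DB^Tv$. Note that $\|v_2\|\leqslant\|f\|$. Impose the linear conditions
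\[
(\widetilde{\mathbf K}v)_i=0\ \ (i\leqslant N),\qquad Hv=0,\qquad z\in\mathcal A,\qquad v_1\in\mathcal B.
\]
They define a subspace of codimension at most $N+h-1$.

The first two conditions show that $A_1z$ consists of the first $N$ entries of $-Ev$. By \eqref{eq:sub},
\[
\|z\|\leqslant T^{-4}\delta_L\|v\|,\qquad\text{and hence}\qquad\|B^Tv\|\leqslant T^{-4}\|v\|.
\]
Using \eqref{eq:sub} again, together with $\|B\|\leqslant T$, we find
\[
\|v_1\|\leqslant T\|B_1^Tv_1\|\leqslant T^2\|v_2\|+T^{-3}\|v\|.
\]
It follows that $\|v\|\leqslant2T^2\|v_2\|$. Consequently,
\[
\|\widetilde{\mathbf K}v\|\leqslant T\|z\|+\|E\|\|v\|\leqslant2T^{-3}\delta_L\|v\|\leqslant\delta_L\|f\|.
\]
The first $N$ entries of $\widetilde{\mathbf K}v$ vanish and $d_i=1$ for $i>N$, so $D_x$ leaves this vector unchanged. Thus $\|\mathbf Kf\|\leqslant b_N\delta_L\|f\|=s_N\|f\|$ on the subspace, and the min-max principle gives $\sigma_{N+h}(\mathbf K)\leqslant s_N$.
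\end{proof}

For fixed $g$, the shift in \eqref{eq:main} is $O(N^{3/4}\sqrt{\log\nu})$. This exceeds the gap between consecutive squares, so the restriction to square indices loses nothing. The exponent in the error factor is $O(N^{1/4}\sqrt{\log\nu})$, whereas $\log(s_1/s_N)\geqslant g(\sqrt N-1)$.

When all sources have one radius and all targets have another, \eqref{eq:s} reduces to the multipole rate. In general, each additional degree of the expansion gains the separation ratio of a different source--target pair. Only the $k$ outermost sources and the $k$ innermost targets enter $s_k$.

Some hypothesis on the directions is necessary: sources on a line through the origin contribute only one harmonic of each degree. Proposition~\ref{prop:vol} shows that, for products of leading singular values, no choice of directions exceeds \eqref{eq:s} by more than a factor $\nu^2/g$ per singular value.

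\section{Size and location of $\Xr$}

We now take the random point sets used in \cite{XC}. Fix $0<r_1<r_2<r_3$ and $\beta>0$. Let $X_0$ consist of $n$ independent uniform points in $B(0,r_1)$. Let $Y_0$ consist of $m=\lceil\beta n\rceil$ independent uniform points in $B(0,r_3)\setminus B(0,r_2)$. Put $\mu=\beta r_2^3/(r_3^3-r_2^3)$ and define, for $0\leqslant\alpha\leqslant1$,
\begin{align*}
F(\alpha)&=\sqrt\alpha\,\log\frac{r_2}{r_1}+\frac23\Big(\sqrt\alpha-\sqrt{1-\alpha}\,\arcsin\sqrt\alpha\Big),\\
G(\alpha)&=\frac23\Big(\sqrt{\mu+\alpha}\,\operatorname{arsinh}\sqrt{\alpha/\mu}-\sqrt\alpha\Big).
\end{align*}
Integration by parts shows that
\begin{equation}\label{eq:FG}
\begin{split}
F(\alpha)&=\int_0^{\sqrt\alpha}\Big(\log\frac{r_2}{r_1}-\frac13\log(1-\alpha+u^2)\Big)\,du,\\
G(\alpha)&=\frac13\int_0^{\sqrt\alpha}\log\Big(1+\frac{\alpha-u^2}{\mu}\Big)\,du.
\end{split}
\end{equation}
Both functions are increasing, and $F'\geqslant\frac12\log(r_2/r_1)$. For $\alpha>0$ we have $F(\alpha)>\sqrt\alpha\log(r_2/r_1)$ and $G(\alpha)>0$.

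\begin{theorem}[Skeleton of a uniform point set]\label{thm:skel}
Fix $\tau>0$ and let $\varepsilon=e^{-\tau\sqrt n}$. Let $Y_p\subset\Gamma$ be a $2c$-design with
\[
|Y_p|=O(n),\qquad\liminf_{n\to\infty}\frac{c}{\sqrt n}\geqslant\frac{\tau}{\log(r_2/r_1)}.
\]
With probability tending to $1$ as $n\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] If $\tau<F(1)=\log(r_2/r_1)+2/3$, then
\[
|\Xr|=nF^{-1}(\tau)+O\big(n^{3/4}\sqrt{\log n}\big).
\]
If $\tau\geqslant F(1)$, then $|\Xr|=n-o(n)$.
\item[(b)] If $\tau<F(1)$, then all but $O(n^{9/10}\log^{1/5}n)$ points of $\Xr$ are among the $|\Xr|$ points of $X_0$ farthest from the origin.
\item[(c)] If $\tau<(F+G)(\min(1,\beta))$, then the number of singular values of $K(X_0,Y_0)$ above $\varepsilon$ is
\[
n\,(F+G)^{-1}(\tau)+O\big(n^{3/4}\sqrt{\log n}\big).
\]
\end{itemize}
The implied constants depend only on the fixed parameters.
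\end{theorem}

The rule for $c$ in \cite{XC} gives $c\sim\log(1/\varepsilon)/\log(r_2/r_1)$, so it satisfies the hypothesis.

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, with probability tending to $1$,
\begin{equation}\label{eq:dkw}
\frac{|x_i|^3}{r_1^3}=1-\frac in+O\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad
\frac{|y_j|^3}{r_2^3}=1+\frac j{\mu n}+O\Big(\sqrt{\tfrac{\log n}{n}}\Big),
\end{equation}
uniformly in $i$ and $j$. Conditionally on the radii, the directions remain independent and uniform. Theorem~\ref{thm:main} therefore applies, with $g$ bounded below and $\nu$ comparable to $n$.

Consider first $\mathbf K=K(X_0,Y_p)$. Fix $\bar\alpha<1$ with $\sqrt{\bar\alpha}<\tau/\log(r_2/r_1)$. Insert \eqref{eq:dkw} in \eqref{eq:s}, with all target radii equal to $r_2$. Then $-\log s_k$ becomes a Riemann sum for \eqref{eq:FG}, with $u=q/\sqrt n$ and a bounded monotone integrand. Uniformly for $k/n$ bounded away from $1$,
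\begin{equation}\label{eq:sk}
-\log s_k=\sqrt n\,F(k/n)+O(\sqrt{\log n}).
\end{equation}

Let $C_1\log^2n\leqslant k\leqslant\bar\alpha n$, with $C_1$ sufficiently large. We can choose squares $N_\pm=k+O(k^{3/4}\sqrt{\log n})$, admissible in Theorem~\ref{thm:main} and lying in $[k/2,2k]$, such that
\[
N_-+h(N_-)\leqslant k\leqslant N_+-h(N_+).
\]
The derivative of $\sqrt nF(k/n)$ with respect to $k$ is $O(k^{-1/2})$ in this range. Thus \eqref{eq:main} and \eqref{eq:sk} give
\begin{equation}\label{eq:law}
-\log\sigma_k(\mathbf K)=\sqrt n\,F(k/n)+O\big(n^{1/4}\sqrt{\log n}\big).
\end{equation}
By monotonicity and $\sigma_1(\mathbf K)=O(n)$, this also holds for $k<C_1\log^2n$. Hence \eqref{eq:law} is uniform over $1\leqslant k\leqslant\bar\alpha n$.

The same argument for $K(X_0,Y_0)$ gives \eqref{eq:law} with $F+G$ in place of $F$, for any fixed $\bar\alpha<\min(1,\beta)$. Since $(F+G)'$ is bounded below, this proves (c).

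For (a), let $k=|\Xr|$. The ID of rank $k$ meets the row tolerance, and the ID of rank $k-1$ does not. Using \eqref{eq:qr} for the latter, we obtain
\[
\sigma_{k+1}(\mathbf K)\leqslant\varepsilon\sqrt{n|Y_p|},\qquad
\sigma_k(\mathbf K)\geqslant\varepsilon\,n^{-O(1)}.
\]
If $\tau<F(1)$, we may take $\bar\alpha>F^{-1}(\tau)$, because $F(\alpha)>\sqrt\alpha\log(r_2/r_1)$. Inverting \eqref{eq:law} gives the stated value of $k$. If $\tau\geqslant F(1)$, then $\bar\alpha$ can be arbitrarily close to $1$, and \eqref{eq:law} forces $k\geqslant\bar\alpha n-1$ for large $n$. This proves (a).

For (b), let $i_1<\dots<i_k$ be the indices of the skeleton points, and let $N$ be the largest square not exceeding $k$. By \eqref{eq:qr}, \eqref{eq:sk} and \eqref{eq:law},
\[
\prod_{j=1}^N\sigma_j\big(K(\Xr,Y_p)\big)\geqslant
e^{-O(n^{5/4}\sqrt{\log n})}\prod_{j=1}^N\frac1{r_2}\Big(\frac{|x_j|}{r_2}\Big)^{\ell(j)}.
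\]
Proposition~\ref{prop:vol} holds for arbitrary points, so it applies to $\Xr$. It bounds the same product from above by
\[
n^{O(N)}\prod_{j=1}^N\frac1{r_2}\Big(\frac{|x_{i_j}|}{r_2}\Big)^{\ell(j)}.
\]
Comparing the two bounds gives
\begin{equation}\label{eq:deficit}
\sum_{j=1}^N\ell(j)\log\frac{|x_j|}{|x_{i_j}|}=O\big(n^{5/4}\sqrt{\log n}\big).
\end{equation}
Every term is nonnegative, since $i_j\geqslant j$.

Suppose that exactly $J$ skeleton indices exceed $k$. We may assume $J\geqslant n^{2/3}$. For $j>k-J$ we have $i_j\geqslant j+J$. For large $n$, \eqref{eq:dkw} then gives
\[
\log\frac{|x_j|}{|x_{i_j}|}\geqslant\frac{|x_j|^3-|x_{i_j}|^3}{3r_1^3}\geqslant\frac J{6n}.
\]
Since $k-N=O(\sqrt n)$, the sum of $\ell(j)$ over $k-J<j\leqslant N$ is at least a constant times $J^{3/2}$. Thus \eqref{eq:deficit} implies $J^{5/2}=O(n^{9/4}\sqrt{\log n})$, which is (b).
\end{proof}

The three terms of $F+G$ have separate meanings. The term $\sqrt\alpha\log(r_2/r_1)$ is the multipole rate. The second term of $F$ is an additional gain from having finitely many sources: the skeleton exhausts the outer points, and those that remain are farther from $\Gamma$. The proxy surface method obtains this gain automatically. The term $G$ is the corresponding gain from having finitely many targets, and the method does not obtain it. When both (a) and (c) give fractions below $1$, the skeleton therefore exceeds the numerical rank of $K(X_0,Y_0)$ by the asymptotic factor $F^{-1}(\tau)/(F+G)^{-1}(\tau)>1$.

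\section{Numerical illustration}

Table~\ref{tab} evaluates the leading terms at the parameters of \cite{XC}: $r_1=1$, $r_2=2$, $n=2000$, $m=20000$ and $\varepsilon=10^{-6}$, so that $\tau\approx0.309$. We have run no new experiments.

\begin{table}[h]
\centering
\caption{Rank estimates for the setting of \cite{XC}.\label{tab}}
\begin{tabular}{lr}
\toprule
a priori bound $\min(|X_0|,|Y_p|)$ & 1862\\
multipole rate $\log^2(1/\varepsilon)/\log^2(r_2/r_1)$ & 397\\
leading term for $|\Xr|$, Theorem~\ref{thm:skel}(a) & 353\\
$|\Xr|$ reported in \cite{XC} & 298\\
\midrule
leading term for the rank of $K(X_0,Y_0)$, $r_3=4$ & 333\\
leading term for the rank of $K(X_0,Y_0)$, $r_3=8$ & 257\\
\bottomrule
\end{tabular}
\end{table}

The leading terms ignore factors that are polynomial in $n$, including the normalization of the tolerance, and the error terms are not small at this size. The table therefore indicates the scale of the effects and is not a test of the theorem.

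The finite-size effect is largest near full rank. For $r_2/r_1=2$, the multipole count reaches $n$ at $\log(1/\varepsilon)\approx0.69\sqrt n$. By Theorem~\ref{thm:skel}(a), the method continues to discard a positive fraction of the points until $\log(1/\varepsilon)\approx1.36\sqrt n$, which is almost twice as many digits.

\section{Conclusion}

For point sets separated by a sphere and having independent uniform directions, the product \eqref{eq:s} describes the singular values of the 3D Laplace kernel matrix within the errors in \eqref{eq:main}. For uniform points in a ball at precision $e^{-\tau\sqrt n}$, it determines the leading term of the skeleton size in the proxy surface method. When $\tau<\log(r_2/r_1)+2/3$, it also shows that sorting by radius identifies all but $o(n)$ of the points selected by sRRQR. We do not claim that the error exponents are optimal, and the index shift prevents a lower bound for the smallest singular value. The proof uses rotation invariance, so it does not cover points that fill a box.

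\end{document}
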